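# Identified Counterfactual Margins And The Limits Of A Joint g-Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended g-formula gives the effect of a treatment on every outcome at once. With hidden variables, the extended ID algorithm must instead be run again for each set of outcomes. We prove lower bounds on how far this dependence on the outcome can be removed, for one binary treatment and finite state spaces. Call any real-analytic map from positive distributions to probability distributions a formula. There is a graph on $3k+1$ binary variables whose identified margins cannot be covered by fewer than $(3/2)^k$ formulas. The reason is that, outside the causal model, the outputs of the algorithm need not be margins of one distribution, even when all of the model's equality constraints hold. Indeed, every positive family of margins that agree on their overlaps occurs as the outputs for a suitable graph. We also show that, in every graph, identified ancestral sets containing the treatment can always share nonnegative weights, bounded in terms of overlap and the number of variables, if and only if their union is identified.

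## 1 Introduction

Since the work of Robins (1986), the consequences of an intervention in a fully observed causal model have been described by a single expression. One modifies the factorization of the observed distribution once, and reads off the distribution of any outcomes as a margin. The extended g-formula does this while retaining the natural value of treatment (Richardson and Robins, 2013). Inverse probability weighting has the same feature, since one set of weights is valid for all outcomes. This allows a study to be designed before its outcomes are examined (Rubin, 2008), and to be used for many outcomes at once (VanderWeele, 2017).

When some variables are hidden, only certain margins are identified. They are found by the ID algorithm (Tian and Pearl, 2002; Huang and Valtorta, 2006; Shpitser and Pearl, 2006). Shpitser, Richardson and Robins (2020), hereafter SRR, recast this algorithm in terms of Single World Intervention Graphs (SWIGs) and extended it to natural values. Their algorithm alternates splitting with marginalization, and what is marginalized depends on the outcomes. Weighting versions of the algorithm inherit this dependence (Jung et al., 2020; Bhattacharya et al., 2022). Recent work on the form of its output also treats one query at a time (Lodato et al., 2026).

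SRR illustrate the need for marginalization in their Figure 3, the graph $A\leftrightarrow Y_2\leftrightarrow Y_1\leftarrow A$. Here $p(Y_1(1))$ and $p(Y_2(1))$ are identified, but their joint distribution is not. Yet a substitute for the g-formula still exists. The distribution $p(a,y_2)\,p(y_1\mid A=1)$ is in general not the counterfactual joint distribution, but it gets every identified margin right. It is natural to ask whether the algorithm can always be improved to return such a distribution.

One more vertex shows that it cannot. Consider the graph
$$A\leftrightarrow Y_1\leftrightarrow Y_2\leftrightarrow Y_3\leftarrow A$$
with $A\in\{0,1\}$ and $Y_i\in\{-1,1\}$, and let
$$p_t(a,y)=\tfrac1{16}\{1+t(1-a)\,y_1y_2+t\,a\,y_2y_3\},\qquad 0\le t<1. \tag{1}$$
Every pair of outcomes is identified. At $t=4/5$ the algorithm reports
$$P\{Y_1(1)\ne Y_2(1)\}=0.3,\qquad P\{Y_2(1)\ne Y_3(1)\}=0.1,\qquad P\{Y_1(1)\ne Y_3(1)\}=0.5,$$
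which violates the triangle inequality. Thus $p_{4/5}$ does not come from a causal model for this graph. However, $p_t$ does come from one for $t\le 1/2$. Suppose an expression built from sums, products and ratios of observed probabilities had the right three margins for those $t$. It would go on agreeing with the algorithm at $t=4/5$, and it would still be nonnegative there. So no such expression exists.

That margins may agree on overlaps and have no joint distribution is classical (Vorob'ev, 1962). In quantum foundations this is called contextuality (Abramsky and Brandenburger, 2011), and Sargsyan (2026) discusses it as an obstacle to assembling local causal models. It is also known that identified intervention distributions yield inequality constraints (Kang and Tian, 2006), and that marginal problems can refute hidden variable models (Wolfe et al., 2019). To our knowledge, it has not been determined which families of margins the ID algorithm can produce, and no lower bound was known on the number of formulas or weightings they require.

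In this paper we address both questions for a single binary treatment. Section 3 gives a graphical obstruction to a single formula. It is the only obstruction when no other member of the treatment's district is a proper ancestor of a member of that district. We then obtain an exponential lower bound on the number of formulas. Section 4 shows that, over all graphs, the equality constraints force no relation among the outputs except agreement on overlaps. It also shows that replacing formulas by efficient algorithms does not help, unless $\mathrm{NP}=\mathrm{RP}$. Section 5 determines, for every graph, when identified ancestral sets containing the treatment can share bounded nonnegative weights.

## 2 Hidden Variable Causal Models, Identified Margins And Formulas

Fix an acyclic directed mixed graph (ADMG) $\mathcal G$ with vertex set $V$, and let $n=|V|$. Every variable has a finite state space with at least two values. The treatment $A\in V$ takes values $0$ and $1$.

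A set is *ancestral* if it contains the ancestors of its members. *Siblings* are vertices joined by a bidirected edge. A *district* is a maximal set connected by bidirected edges. We write $\mathcal G_W$ for the subgraph induced on $W$, and $\operatorname{an}(W)$ for the smallest ancestral set containing $W$.

### 2.1 Causal Models

A *causal model* for $\mathcal G$ is a counterfactual distribution with two properties. It satisfies the single world (FFRCISTG) independences of SRR for a hidden variable DAG with latent projection $\mathcal G$, and its observed distribution $p(V)$ is strictly positive. Every model constructed below has independent errors, so our lower bounds also hold under that stronger assumption.

A model for binary variables extends to larger state spaces. We divide each state space into two classes, draw values uniformly within a class, and let children respond only to the class.

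For $F\subseteq V$, let $F(1)$ denote the variables in $F$ when $A$ is set to $1$. As in SRR, $A(1)=A$ is the natural value of treatment. We call $F$ *identified* if $p(V)$ determines $p(F(1))$ among causal models.

### 2.2 Identification For A Single Treatment

We use the following known result (Tian and Pearl, 2002; for natural values, see Shpitser and Pearl, 2009, and Proposition 5 of SRR).

**Proposition 1.** *Let $N$ be an ancestral set containing $A$, and let $D$ be the district of $A$ in $\mathcal G_N$. The following are equivalent: $N$ is identified; $N\setminus\{A\}$ is identified; $D$ contains no child of $A$. In that case $p(N(1)=v_N)$ equals*
$$\psi_N(p)(v_N)\equiv\prod_{i\in D}p(v_i\mid v_{\operatorname{pre}_i})\times\prod_{i\in N\setminus D}\Big[p(v_i\mid v_{\operatorname{pre}_i})\Big]_{v_A=1}, \tag{2}$$
*where $\operatorname{pre}_i$ denotes the predecessors of $i$ in a topological order of $N$.*

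Let $\mathcal N(\mathcal G)$ be the family of identified ancestral sets containing $A$. For every positive $p$, each $\psi_N(p)$ is a probability distribution. We call these distributions, together with their margins and conditionals, the *outputs* of the algorithm.

### 2.3 Formulas And Admissible Distributions

A *formula* is a real-analytic map $\Phi$ from the positive distributions on $V$ to the probability distributions on $V$. It *serves* $F$ if the margin of $\Phi(p)$ on $F$ equals $p(F(1))$ in every causal model. A formula that serves $F$ also serves its subsets.

Any joint distribution obtained from $p$ by finitely many marginalizations, conditionings, products and splitting operations is a formula. These are *subtraction-free*: they use only sums, products and ratios. Our upper bounds use subtraction-free formulas, and our lower bounds apply to all formulas.

Call $p$ *admissible* if $p=p_1$ for a path $p_t$, $0\le t\le1$, of positive distributions with two properties. Its entries are polynomials in $t$, and $p_t$ comes from a causal model for all $t$ in some interval of positive length.

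**Proposition 2.** *Let $p_t$ be such a path, $f$ a real-analytic function on the positive distributions, and $g$ a polynomial. If $f(p_t)=g(t)$ on an interval of positive length, then $f(p_t)=g(t)$ on $[0,1]$.*

This is the identity theorem for analytic functions of one variable. It implies that an admissible distribution satisfies every polynomial equality constraint of the causal model. In particular, it lies in the nested Markov model (Evans, 2018; Richardson et al., 2023). It also implies that all analytic identifying expressions for the same margin agree at admissible distributions. Thus nothing below depends on the choice of (2).

**Remark 1.** Any two sets $N,N'\in\mathcal N(\mathcal G)$ are served by one formula. Take
$$\psi_N(p)(v_N)\;\psi_{N'}(p)(v_{N'\setminus N}\mid v_{N\cap N'}), \tag{3}$$
and let the remaining variables be uniform.

**Remark 2.** Both requirements in the definition of a formula matter. If negative probabilities are allowed, one expression serves all of $\mathcal N(\mathcal G)$; see (9) below. If analyticity is dropped, one may solve a linear program for a distribution with the required margins. In a causal model this program is feasible, since $p(V(1))$ solves it. Corollary 2 and Theorem 4 concern procedures that need not be analytic.

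## 3 The Number Of Formulas Required

### 3.1 Paths With Three Pieces

The example in the introduction is an instance of the following result.

**Proposition 3.** *In any ADMG, let $A\leftrightarrow Y_1\leftrightarrow\cdots\leftrightarrow Y_\ell$ be a path ending at a child of $A$. Divide $Y_1,\dots,Y_\ell$ into three nonempty consecutive pieces $P_1,P_2,P_3$. Then no formula serves all three of $P_1\cup P_2$, $P_2\cup P_3$ and $P_1\cup P_3$.*

*Proof:* Let the $Y_i$ take values $\pm1$, and let all variables off the path be independent and uniform. Put $W_0=P_1\cup P_2$ and $W_1=P_2\cup P_3$. For $e=0,1$, let $\chi_e(y)=\prod_{i\in W_e}y_i$.

For each $e$, place an independent uniform hidden sign on every edge of the subpath $W_e$. For $i\in W_e$, let $\xi_i^e$ be the product of those signs on the edges at $i$. Then $\xi^e$ is uniform on the sign vectors with product $1$, so any proper subset of its coordinates is uniform. Also place a fair hidden bit $H$ on $A\leftrightarrow Y_1$, and let $A=H$.

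Each $Y_i$ has a mode in $\{0,1,*\}$. It equals $\xi^e_i$ in mode $e\in\{0,1\}$, and it equals a fresh uniform sign in mode $*$. Fix $0\le\theta\le1/2$, and assign modes as follows.

- Vertices of $P_1$ have mode $0$, except that $Y_1$ has mode $*$ when $H=1$.
- Vertices of $P_3$ have mode $1$, except that $Y_\ell$ has mode $*$ when its parent $A$ is $0$.
- Vertices of $P_2$ independently choose modes $0,1,*$ with probabilities $\theta,\theta,1-2\theta$.

Given the modes, $Y$ is uniform unless, for some $e$, all of $W_e$ has mode $e$. This happens for at most one $e$, because $P_2\neq\emptyset$. When it does, $Y$ has mass function $2^{-\ell}(1+\chi_e)$. Writing $t=\theta^{|P_2|}$, we obtain
$$p(A=a',\,Y(a)=y)=2^{-\ell-1}\{1+t(1-a')\chi_0(y)+t\,a\,\chi_1(y)\}. \tag{4}$$
Setting $a=a'$ gives the observed distribution $p_t$. It comes from a causal model for $0\le t\le2^{-|P_2|}$, and the same expression is positive for all $0\le t<1$.

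The functions $\chi_0$, $\chi_1$ and $\chi_0\chi_1$ depend, respectively, on the three sets in the statement. By (4), their means under $p(Y(1))$ are $t/2$, $t$ and $0$. If $\Phi$ serves all three sets, then for small $t$,
$$\mathbb E_{\Phi(p_t)}(\chi_0+\chi_1-\chi_0\chi_1)=3t/2.$$
By Proposition 2, this also holds at $t=4/5$. But $\chi_0+\chi_1-\chi_0\chi_1=1-(1-\chi_0)(1-\chi_1)\le1$, a contradiction. $\Box$

The proof uses only models with small $t$. Thus no formula works even under the additional assumption that all dependence is weak.

Call a path as in Proposition 3 a *three-piece path* if its pieces can be chosen so that the union of any two lies in a member of $\mathcal N(\mathcal G)$.

**Theorem 1.**

*(a) If $\mathcal G$ has a three-piece path, no formula serves all members of $\mathcal N(\mathcal G)$.*

*(b) Suppose that no member of the district of $A$, other than $A$, is a proper ancestor of a member of that district. If $\mathcal G$ has no three-piece path, one subtraction-free formula serves all members of $\mathcal N(\mathcal G)$.*

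Part (a) is immediate from Proposition 3. Part (b) is proved in the Appendix, where the formula is displayed. Its hypothesis allows covariates, mediators and further outcomes in other districts. It covers Figure 3 of SRR, whose path has only two vertices besides $A$.

### 3.2 An Exponential Lower Bound

Let $\mathcal G_k$ consist of $k$ blocks
$$A\leftrightarrow Y_{b1}\leftrightarrow Y_{b2}\leftrightarrow Y_{b3}\leftarrow A,\qquad b=1,\dots,k,$$
which share only $A$. All $3k+1$ variables are binary. By Proposition 1, a set of outcomes $Y_{bj}$ is identified exactly when it contains no complete block. The maximal identified sets of outcomes are therefore the sets $F_x$, for $x\in\{1,2,3\}^k$, where $F_x$ omits $Y_{bx_b}$ from block $b$.

**Theorem 2.** *In $\mathcal G_k$ the following hold.*

*(a) One formula serves $F_x$ for all $x\in\mathcal X$ if and only if no coordinate takes all three values on $\mathcal X$.*

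*(b) The least number of formulas that between them serve every $F_x$ is at least $(3/2)^k$ and at most $2k(3/2)^k$.*

*(c) There are $\lfloor(9/7)^{k/3}\rfloor$ sets $F_x$, no three of which are served by one formula.*

Remark 1 improves on one formula per query by a factor of two. Part (c) says that no further improvement is possible for an exponentially long list of queries.

*Proof:* (a) If coordinate $b$ takes all three values, the formula would serve all three pairs in block $b$, contrary to Proposition 3. Otherwise at most two pairs are required from each block, and (3) gives a distribution on that block with those margins. The blocks are mutually independent after the intervention, by m-separation in the SWIG. Hence the product of these distributions, with $A$ uniform, serves every $F_x$ with $x\in\mathcal X$.

(b) Call a product of $k$ two-element subsets of $\{1,2,3\}$ a box. By (a), we must cover $3^k$ points by boxes of size $2^k$. This gives the lower bound.

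For the upper bound, choose $M=\lceil k(\ln3)(3/2)^k\rceil\le 2k(3/2)^k$ boxes independently and uniformly. The expected number of uncovered points is $3^k\{1-(2/3)^k\}^M<1$, so some choice covers every point.

(c) We use the standard random construction of perfect hash codes (see Körner and Marton, 1988). Three independent uniform points of $\{1,2,3\}^k$ have no coordinate taking all three values with probability $(7/9)^k$. For $M=\lfloor(9/7)^{k/3}\rfloor$ we have $\binom M3(7/9)^k<1$. So there are $M$ points of which every triple has such a coordinate, and (a) applies. These points are distinct if $M\ge3$, and the claim is trivial otherwise. $\Box$

## 4 The Possible Outputs Of The Extended ID Algorithm

We now show that the contradiction in (1) is part of a general phenomenon.

Let $\Delta$ be a family of subsets of $\{1,\dots,m\}$ that is closed under taking subsets and contains all singletons. Fix state spaces for $Y_1,\dots,Y_m$. A family of distributions $\mu_F$ for $Y_F$, $F\in\Delta$, is *consistent* if $\mu_J$ is the margin of $\mu_F$ whenever $J\subseteq F$.

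### 4.1 A Graph For Every Family Of Margins

We define a DAG with observed variables $A$, $Y_1,\dots,Y_m$ and some binary *switches*. A hidden variable $H_A$ is a parent of $A$. Each $Y_i$ is a child of $A$ and of two further hidden variables, $H_Y$ and $U$.

For each minimal set $K=\{i_1,\dots,i_r\}$ not in $\Delta$, introduce hidden variables $H_{K,1},\dots,H_{K,r-1}$. Put $H_{K,0}=H_A$ and $H_{K,r}=H_Y$. For $j=1,\dots,r$, add a switch $Z_{K,i_j}$ with parents $H_{K,j-1}$ and $H_{K,j}$, and with child $Y_{i_j}$.

Let $\mathcal G_\Delta$ be the latent projection. In it, each $K$ contributes a bidirected path from $A$ to the outcomes. All switches on this path are ancestors of $Y_F$ exactly when $K\subseteq F$.

**Theorem 3.** *In $\mathcal G_\Delta$ the following hold.*

*(a) $Y_F$ is identified if and only if $F\in\Delta$. For such $F$, $\operatorname{an}(\{A\}\cup Y_F)\in\mathcal N(\mathcal G_\Delta)$.*

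*(b) For every consistent family of positive distributions $\mu_F$ and every $0<\pi<1$, there is an admissible $p$ with $p(A=1)=\pi$ at which the output for $p(Y_F(1)\mid A=0)$ is exactly $\mu_F$, for all $F\in\Delta$.*

*(c) For every such family there is also an admissible $p$ at which the output for $p(Y_F(1))$ is exactly $\mu_F$, for all $F\in\Delta$.*

The proof is in the Appendix. If the $\mu_F$ have no joint distribution, these distributions $p$ lie outside the causal model, although no equality constraint reveals this. The construction for (c) makes treatment rare. The natural values supplied by the extended algorithm remove that restriction in (b).

### 4.2 Approximation By Joint Distributions

One might hope to match the outputs approximately. In the worst case, no distribution does appreciably better than the unadjusted observed distribution. We write $\mathrm{TV}$ for total variation distance, and $q_N$ for the margin of $q$ on $N$.

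**Corollary 1.** *Let $0<\pi<1$.*

*(a) For every $\mathcal G$, every positive $p$ with $p(A=1)=\pi$ and every $N\in\mathcal N(\mathcal G)$, we have $\mathrm{TV}(\psi_N(p),p_N)\le1-\pi$.*

*(b) For every $k\ge1$ and $0<\epsilon<1$, there are an ADMG $\mathcal G$ on $6k+1$ binary variables and an admissible $p$ with $p(A=1)=\pi$ that have the following property. For any distributions $q^1,\dots,q^M$ on $V$ with $M\le\epsilon(3/2)^k$, some $N\in\mathcal N(\mathcal G)$ satisfies $\mathrm{TV}(\psi_N(p),q^j_N)\ge1-\pi-2\epsilon$ for all $j$.*

*Proof:* (a) By (2), $\psi_N(p)$ and $p_N$ agree at every point with $v_A=1$.

(b) Divide $3k$ binary outcomes into triples, and let $\Delta$ consist of the sets containing no whole triple. Then $\mathcal G_\Delta$ has $3k$ switches. Under $\mu$, let different triples be independent, let each outcome be uniform, and let two outcomes in a triple differ with probability $1-\epsilon/k$. Take $p$ from Theorem 3(b).

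For $x\in\{1,2,3\}^k$, let $E_x$ be the event that, in each triple $b$, the two outcomes other than number $x_b$ differ. The output gives $E_x$ probability at least $(1-\pi)(1-\epsilon)$.

Among any three bits, two are equal. Each outcome vector therefore belongs to at most $2^k$ of the $3^k$ events. Averaging over $x$ gives an $x$ with $\sum_jq^j(E_x)\le M(2/3)^k\le\epsilon$. Let $N$ be the smallest ancestral set containing $A$ and the outcomes on which $E_x$ depends. $\Box$

### 4.3 Computation Within The Causal Model

Within the causal model, a distribution with the right margins exists. The same construction shows that it is hard to produce one, even very inaccurately.

**Corollary 2.** *For every $0<\epsilon<1$ there is an integer $r$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time algorithm performs the following task. The input consists of an ADMG with designated outcomes, a circuit that samples $p(V)$, and a table of $p(F(1))$ for every identified set $F$ of at most $r$ outcomes. These are promised to come from a causal model whose observed variables have at most three values. The algorithm must return a random outcome vector whose margins are within total variation $1-\epsilon$ of the tables.*

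The proof is in the Appendix. Hardness of marginal problems in general is well known (Pitowsky, 1991). Here it persists for identified margins of a correctly specified causal model, with access to the entire observed distribution.

## 5 Sharing Weights Among Outcomes

Finally we consider pseudo-populations. *Weights* are a function $w(v)\ge0$ with $\mathbb E_p\,w=1$, and the reweighted distribution is $w(v)p(v)$. We place no restriction on how $w$ is computed from $p$. The fraction of the sample size retained by weighting is commonly measured by $1/\mathbb E_p\,w^2$.

Say that $p$ has *overlap* $c>0$ if $p(A=a\mid v_{V\setminus\{A\}})\ge c$ for all $a$ and $v$. This is a strong condition, since it conditions on the outcomes as well as the covariates.

**Theorem 4.** *Let $\mathcal G$ be any ADMG, let $N_1,\dots,N_r\in\mathcal N(\mathcal G)$, and let $N$ be their union.*

*(a) If $N$ is identified, every causal model with overlap $c$ has weights $w\le c^{-2n}$ that reproduce all the distributions $p(N_j(1))$.*

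*(b) If $N$ is not identified, then for every $M$ there is a causal model on binary variables, with overlap $(8n)^{-n}$, that has the following property. Any weights that reproduce each one-variable margin $p(V_i(1))$, $i\in N\setminus\{A\}$, to within total variation $1/(4n)$ satisfy $\mathbb E_p\,w^2\ge M$.*

In the models of (b), each $N_j$ separately has weights bounded independently of $M$, by (a). Hence sharing bounded weights can be guaranteed only when one run of the algorithm already answers all the queries. No two maximal members of $\mathcal N(\mathcal G)$ have such a guarantee. There are two such sets in Figure 3 of SRR, and $3^k$ in $\mathcal G_k$.

*Proof:* (a) Take $w=\psi_N(p)/p_N$, the dual weight of Bhattacharya et al. (2022). By (2),
$$w(v)=\prod_{i\in N\setminus D}\frac{[\,p(v_i\mid v_{\operatorname{pre}_i})\,]_{v_A=1}}{p(v_i\mid v_{\operatorname{pre}_i})}.$$
Under overlap $c$, changing $v_A$ changes any marginal probability by a factor of at most $1/c$. So each factor in the product is at most $c^{-2}$.

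(b) The set $N$ is ancestral. By Proposition 1, it contains a path $A\leftrightarrow Y_1\leftrightarrow\cdots\leftrightarrow Y_\ell$ ending at a child of $A$.

Put $\delta=1/(8n)$, and place independent Bernoulli$(\delta)$ variables $H_0,\dots,H_{\ell-1}$ on the edges of the path. Let $\xi$ be an independent Bernoulli$(\eta)$ error, with $0<\eta\le\delta$. Using addition modulo $2$, define
$$A=H_0,\qquad Y_j=H_{j-1}\oplus H_j\quad(j<\ell),\qquad Y_\ell=H_{\ell-1}\oplus A\oplus1\oplus\xi .$$
All other variables are independent and uniform.

The map $(H,\xi)\mapsto(A,Y)$ is a bijection, so $p$ is positive. Changing $A$ with $Y$ held fixed complements every $H_j$ and leaves $\xi$ unchanged. The overlap is therefore at least $\delta^\ell\ge(8n)^{-n}$.

In the observed data, $Y_1\oplus\cdots\oplus Y_\ell=1\oplus\xi$. Hence $p(Y=0)\le\eta$. After the intervention, however, $P\{Y_j(1)=1\}\le2\delta$ for each $j$.

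Under weights as in the statement, each event $\{Y_j=1\}$ thus has probability at most $2\delta+1/(4n)=1/(2n)$. So $\{Y=0\}$ has weighted probability at least $1/2$. By the Cauchy–Schwarz inequality, $1/4\le\eta\,\mathbb E_p\,w^2$. Taking $\eta$ small completes the proof. $\Box$

## 6 Conclusion

The extended ID algorithm finds identified margins one at a time. Our results show that they cannot in general be assembled into one formula, one efficient simulator (unless $\mathrm{NP}=\mathrm{RP}$), or one set of nonnegative weights controlled by overlap. For weights, the criterion is complete for a single binary treatment and ancestral sets containing it. For formulas, we have not determined the exact condition outside the class of graphs in Theorem 1(b).

## 7 Appendix

### 7.1 A Single Formula In The Absence Of Three-Piece Paths

We prove Theorem 1(b). Let $v^1$ denote $v$ with its $A$ coordinate replaced by $1$. Let $V_i(v)$ be the natural value of $V_i$ when all observed variables are set to $v$. For $W\subseteq V$, put
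$$Q_W(v)=P\{V_i(v^1)=v_i\text{ for all }i\in W\}.$$
This depends only on the coordinates in $W$ and the parents of $W$. We use the following standard properties of district factors (Tian and Pearl, 2002; SRR, Section 4).

1. If $W$ is ancestral, then $Q_W(v)=p(W(1)=v_W)$.
2. If $W$ and $W'$ are disjoint and no bidirected edge joins them, then $Q_{W\cup W'}=Q_WQ_{W'}$.
3. If $i\in W$ has no child in $W$, then $\sum_{v_i}Q_W=Q_{W\setminus\{i\}}$.
4. If $W$ is a union of districts of $\mathcal G$, then $\prod_{i\in W}p(v_i\mid v_{\operatorname{pre}_i})=P\{V_i(v)=v_i\text{ for all }i\in W\}$.

*Proof:* A vertex that is both a sibling and a child of $A$ lies in no member of $\mathcal N(\mathcal G)$, and neither do its descendants. Give all such vertices independent uniform distributions and delete them. The remaining set is ancestral, and the hypotheses are preserved.

The district of $A$ is now a disjoint union $D=\{A\}\cup S\cup T\cup R$. Here $S$ consists of the siblings of $A$, $T$ of its children in $D$, and $R$ of the remaining members. By hypothesis, no vertex of $D\setminus\{A\}$ has a child in $D$.

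Put $q(v)=\prod_{i\in D}p(v_i\mid v_{\operatorname{pre}_i})$. Define $\Phi(p)$ by normalizing
$$\Big(\sum_{v_T}q\Big)\times\left[\frac{\sum_{v_S}q}{\sum_{v_{S\cup T}}q}\;\prod_{i\notin D}p(v_i\mid v_{\operatorname{pre}_i})\right]_{v_A=1}. \tag{5}$$
This is a subtraction-free formula.

Consider a causal model. By property 4, $\sum_{v_T}q=Q_{D\setminus T}$, because $D\setminus T$ contains no child of $A$. At $v_A=1$, properties 2–4 show that the numerator and denominator in (5) are $Q_{\{A\}}Q_{R\cup T}$ and $Q_{\{A\}}Q_R$. Thus (5) equals
$$Q_{V\setminus D}\times\frac{Q_{D\setminus T}\,Q_{R\cup T}}{Q_R}. \tag{6}$$

Fix $N\in\mathcal N(\mathcal G)$, and put $W=(D\cap N)\cup R$. We claim that $W$ contains no bidirected path from $A$ to a child of $A$.

Otherwise take a shortest such path, with vertices $A,Y_1,\dots,Y_\ell$. Then $Y_1\in S\cap N$ and $Y_\ell\in T\cap N$. Since $N$ is identified, $\ell\ge3$. Let $P$ be any proper subset of $\{Y_1,\dots,Y_\ell\}$. By minimality, $\{A\}\cup P$ contains no such path. By hypothesis, passing to its ancestors adds no vertex of $D$. So $\operatorname{an}(\{A\}\cup P)\in\mathcal N(\mathcal G)$, by Proposition 1. The path is therefore a three-piece path, a contradiction.

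We now marginalize (6). Let $B$ be the set of proper descendants of vertices in $D\setminus N$. It is disjoint from $N$, because $N$ is ancestral. By hypothesis, it contains no member or parent of $D$. Summing over $B$ in reverse topological order therefore changes only the first factor, to $Q_{V\setminus(D\cup B)}$. This factor does not involve $v_{D\setminus N}$.

Next sum over $(S\cup T)\setminus N$. By property 3, the result is
$$Q_{V\setminus(D\cup B)}\times\frac{Q_{W\setminus T}\;Q_{R\cup(T\cap N)}}{Q_R}. \tag{7}$$
Let $D_0$ be the district of $A$ in $\mathcal G_W$. It contains $S\cap N$ and, by the claim, no vertex of $T$. Put $R_0=R\cap D_0$ and $R_1=R\setminus D_0$. Property 2 gives
$$Q_{W\setminus T}=Q_{D_0}Q_{R_1},\qquad Q_{R\cup(T\cap N)}=Q_{R_0}Q_{W\setminus D_0},\qquad Q_R=Q_{R_0}Q_{R_1}.$$
The ratio in (7) is thus $Q_{D_0}Q_{W\setminus D_0}=Q_W$. Hence (7) equals $Q_{N'}$, where $N'=\{V\setminus(D\cup B)\}\cup W$.

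The complement of $N'$ is closed under taking descendants, so $N'$ is ancestral. It also contains $N$. By property 1, the normalizing constant in (5) is one, and $\Phi$ serves $N$. $\Box$

### 7.2 Realizing A Consistent Family

We prove Theorem 3, beginning with a family of causal models.

**The structural equations.** Fix $0<\pi,\delta<1$ and a distribution $\nu$ for $U=(U_1,\dots,U_m)$, where $U_i$ has the state space of $Y_i$. Let $H_A$ be Bernoulli$(\pi)$. Let all other $H$ variables, and an error bit for each switch, be Bernoulli$(\delta)$. These variables and $U$ are mutually independent.

Set $A=H_A$. A switch equals $0$ if its two hidden parents agree and its error bit is $0$; otherwise it equals $1$.

Call $i$ *active* if the parents of $Y_i$ satisfy $A=1$, $H_Y=0$ and $Z_{K,i}=0$ for all its switches. If $i$ is active, then $Y_i=U_i$. Otherwise $Y_i$ is drawn uniformly and independently.

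**The observed distribution.** Without intervention, the active set always belongs to $\Delta$. Indeed, suppose all of a minimal set $K\notin\Delta$ were active. Its switches would force $H_A=H_Y$, whereas activity requires $H_A=A=1$ and $H_Y=0$.

Write $u$ for the uniform distribution, and use subscripts for margins. Then
$$p_\nu(a,z,y)=\sum_{J\in\Delta}P(A=a,\ Z=z,\ \text{active set}=J)\;\nu_J(y_J)\,u_{J^c}(y_{J^c}). \tag{8}$$
The coefficients do not depend on $\nu$. The coefficient for $J=\emptyset$ is always positive: let every $H$ variable equal $a$, and let the error bits equal $z$.

It follows that $p_\nu$ depends linearly on $\nu$, and only through its margins on $\Delta$. Moreover, (8) defines a positive distribution for every *signed* $\nu$ of total mass one whose margins on $\Delta$ are nonnegative.

**The intervention distribution.** Let $J(1)$ be the active set when $A$ is set to $1$. The distribution of $Y(1)$ given $A=0$ is
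$$L\nu=\sum_{J\subseteq\{1,\dots,m\}}P\{J(1)=J\mid A=0\}\;\nu_J\otimes u_{J^c}.$$
The linear map $L$ preserves total mass. If all the Bernoulli variables are zero, every index belongs to $J(1)$. Hence $L$ tends to the identity as $\delta\to0$.

The unconditional distribution of $Y(1)$ is $L'\nu$, where $L'$ uses the probabilities $P\{J(1)=J\}$. This map tends to the identity as $\pi,\delta\to0$.

*Proof of (a):* Let $F\in\Delta$. The set $\operatorname{an}(\{A\}\cup Y_F)$ consists of $A$, $Y_F$ and the switches $Z_{K,i}$ with $i\in F$. In the induced subgraph, the district of $A$ consists of $A$ and, for each $K$, the longest initial run of its switches with indices in $F$. No run is complete, since $K\not\subseteq F$. The district therefore contains no $Y_i$, and Proposition 1 applies.

Now let $F\notin\Delta$, and choose a minimal $K\notin\Delta$ with $K\subseteq F$. For $i\in K$, choose a nonzero function $g_i(y_i)$ with uniform mean zero and $|g_i|\le1$. Put $g=\prod_{i\in K}g_i$.

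The distributions $u$ and $u(1+g)$ have the same margins on $\Delta$. By (8), they give the same observed distribution. However,
$$\mathbb E\,g(Y(1))=P\{K\subseteq J(1)\}\;\mathbb E_\nu\, g,$$
which is zero for the first and positive for the second. So $Y_F$ is not identified. $\Box$

*Proof of (b) and (c):* A consistent family has a signed joint extension. This is known (Abramsky and Brandenburger, 2011), and we give it explicitly.

For each $i$, choose a basis of functions of $y_i$ that is orthonormal under $u$ and contains the constant $1$. For a product $g$ of basis functions, one for each $i$, let $s(g)$ be the set of indices with a nonconstant factor. Define
$$\tilde\mu=u\sum_{g:\,s(g)\in\Delta}\big(\mathbb E_{\mu_{s(g)}}g\big)\,g. \tag{9}$$
Taking the margin on $F\in\Delta$ retains exactly the terms with $s(g)\subseteq F$. By consistency, these form the expansion of $\mu_F$. Thus $\tilde\mu_F=\mu_F$.

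For small $\delta$, the map $L$ is invertible. The signed measure $\nu=L^{-1}\tilde\mu$ has mass one and tends to $\tilde\mu$ as $\delta\to0$. Since the $\mu_F$ are positive, we may fix $\delta$ so that all margins of $\nu$ on $\Delta$ are positive.

Put $\nu_t=(1-t)u+t\nu$, and let $p_t=p_{\nu_t}$ be given by (8). This is an affine path of positive distributions on $[0,1]$, with $p_t(A=1)=\pi$. For small $t$, $\nu_t$ is a probability distribution, so $p_t$ comes from a causal model. Hence $p=p_1$ is admissible.

For small $t$, the output for $p(Y_F(1)\mid A=0)$ equals $(L\nu_t)_F$, which is affine in $t$. By Proposition 2, at $t=1$ the output is $(L\nu)_F=\mu_F$. This proves (b).

For (c), use $L'$ in place of $L$, with both $\pi$ and $\delta$ small. $\Box$

### 7.3 Hardness Of Joint Simulation

We prove Corollary 2 using a theorem of Petrank (1994). For some constant $0<\gamma<1$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every assignment of three colors leaves at least a fraction $\gamma$ of the edges monochromatic. The device of showing a randomly permuted coloring one edge at a time comes from Goldreich et al. (1991).

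*Proof:* Fix $k$ with $(1-\gamma)^k\le\epsilon/4$, and put $r=2k$. Given a graph $\Gamma$ with at least one edge, take $k$ disjoint copies, with a three-valued outcome for each vertex.

Let $\Delta$ consist of the sets that meet each copy in the empty set, a vertex or an edge. The minimal sets outside $\Delta$ are the nonadjacent pairs and the triangles within a copy. Hence $\mathcal G_\Delta$ has polynomial size.

Under $\mu$, let the copies be independent, let each vertex have a uniform color, and let each edge have a uniform pair of distinct colors. Use the structural equations of Section 7.2. Choose $\pi=\delta$ to be an inverse power of two, of inverse polynomial size, so that all Bernoulli variables vanish with probability at least $1-\epsilon/4$.

The input can be constructed in polynomial time without knowing a coloring. To sample (8) from fair bits and fair three-valued choices, draw the Bernoulli variables and compute the active set $J$. Then draw $Y_J$ from $\mu_J$ and the other outcomes uniformly.

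The table for $F\in\Delta$ with $|F|\le r$ is
$$\sum_{J\subseteq F}P\{J(1)\cap F=J\}\;\mu_J\otimes u_{F\setminus J}.$$
Its coefficients follow by inclusion–exclusion from the probabilities $P\{I\subseteq J(1)\}$, $I\subseteq F$. Given $H_A$ and $H_Y$, each of these is a product over $K$ of terms involving a bounded number of bits.

Suppose $\Gamma$ is 3-colorable. Let $U$ be a fixed proper coloring, with the colors permuted uniformly and independently in each copy. Its margins on $\Delta$ are $\mu$, so the input satisfies the promise.

Choose any one edge from each copy. Under the corresponding table, all $k$ edges are properly colored with probability at least $1-\epsilon/4$. Under the algorithm's output, they are therefore all properly colored with probability at least $3\epsilon/4$.

Let $\rho_b$ be the fraction of edges of copy $b$ that the output colors properly. Averaging over the choices of edges gives $\mathbb E\prod_b\rho_b\ge3\epsilon/4$. Since $(1-\gamma)^k\le\epsilon/4$, with probability at least $\epsilon/2$ some $\rho_b$ exceeds $1-\gamma$.

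Run the algorithm up to its time bound, and accept exactly when this occurs. Acceptance is impossible for a graph of the second kind in Petrank's theorem. Repeating a constant number of times gives $\mathrm{NP}=\mathrm{RP}$. $\Box$
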